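# Bayesian Nonparametric Inference in Elliptic PDEs under a Misspecified Lower Bound: Consistency and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian priors for the diffusivity in an elliptic partial differential equation (PDE) are often composed with a link function that enforces a lower bound chosen by the user. We study what happens when the true diffusivity falls below this bound. For truncated Gaussian series priors on the Dirichlet–Laplacian eigenbasis, we give a necessary and sufficient condition for posterior consistency in prediction risk. In dimension one, the bound must hold at every point. In dimension two, it need only hold on average over each connected component of each level set of the true solution, and in higher dimensions only on average over each whole level set. Under a non-degenerate form of the componentwise condition, a prior of regularity $\alpha$ yields the contraction rate $n^{-1/(2\alpha+2+d)}$, whose exponent is sharp for links of logarithmic growth. Despite fitting the data, the posterior for the diffusivity concentrates around no function, and it underestimates the truth in the region where the bound is valid.

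## 1. Introduction

Statistical methods for parameter identification in PDEs rely on constraints that keep the equation well posed. In the Bayesian approach [2,3], these are built into the prior, and no amount of data can overrule them. It is therefore important to know how a wrong constraint affects the inference, and whether it shows up as a poor fit.

We examine this question for the diffusion equation on a convex domain $\mathcal O\subset\mathbb R^d$,

$$\nabla\cdot(f\nabla u)=s\ \text{ on }\mathcal O,\qquad u=0\ \text{ on }\partial\mathcal O,\tag{1}$$

with known source $s>0$ and unknown *diffusivity* $f$. Writing $G(f)$ for the solution, the data are

$$Y_i=G(f_0)(X_i)+\sigma W_i,\qquad i=1,\dots,n,\tag{2}$$

where $f_0$ is the ground truth, $\sigma>0$ is known, the $X_i$ are uniform on $\mathcal O$, the $W_i$ are standard normal, and all variables are independent. Giordano [1] models $f$ as $\Phi\circ F$, where $F$ is a truncated Gaussian series of regularity $\alpha$ on the Dirichlet–Laplacian eigenbasis, and the link $\Phi$ takes values above a constant $f_{\min}>0$. For ground truths of this form, he obtains posterior contraction around $G(f_0)$ at rate $n^{-(\alpha+1)/(2\alpha+2+d)}$, together with consistent recovery of $f_0$. One of his simulations features an inclusion in which the diffusivity drops to about half of its background value. The depth of such an inclusion would not be known in advance. What does the posterior do if it goes below $f_{\min}$?

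The available guarantees for model (2) do not cover this case. The results in [1,4,5], the adaptive rates of Giordano and Szabó [6] and the polynomial-time estimators of Wang [7] all assume $f_0\ge f_{\min}$. The general theory of misspecified models [8] describes contraction around a Kullback–Leibler minimiser, and the results of Seizilles and Siebel [9] for nonlinear inverse problems concern model errors that vanish as $n\to\infty$. Nolen, Pavliotis and Stuart [10] fit a slowly varying coefficient to data from an oscillating one, which is the reverse of what happens here. Since $G(f_0)$ determines $f_0$, one might expect a violated bound to leave a persistent misfit, and the posterior to settle near a function such as $\max(f_0,f_{\min})$.

Both expectations can fail when $d\ge2$. In Section 2, we characterise the smooth ground truths for which the posterior is consistent in prediction risk (Theorem 1). The criterion involves averages of $f_0$ over level sets, and differs between $d=2$ and $d\ge3$. We then show that a posterior which fits the data in spite of a violated bound has no limiting diffusivity (Theorem 2), and derive upper and lower contraction rates (Theorem 3). Section 3 gives explicit ground truths, including inclusions of arbitrary depth. The proofs are in the appendices.

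The mechanism is homogenisation, and several ingredients come from that field. Oscillating minimising sequences in coefficient problems go back to Murat [11]; see also Kohn and Vogelius [12], and [13] for laminates. Camar-Eddine and Seppecher [14] showed that diffusion energies with unbounded coefficients have non-local limits when $d\ge3$. Briane and Casado-Díaz [15] showed, via uniform convergence, that equicoercive energies do not when $d=2$. We borrow from this work the use of thin conducting fibres and the role of uniform convergence in the plane. Testing an equation on level sets is the first step of Talenti's comparison method [16], and the exact realisability of a given gradient field is studied in [17]. To our knowledge, the characterisation in Theorem 1 and its statistical consequences are new.

## 2. Materials and Methods

### 2.1. Likelihood, Prior and Posterior

Let $\mathcal O$ be bounded, open and convex with smooth boundary, let $s\in C^\infty(\overline{\mathcal O})$ be strictly positive, and write $m:=f_{\min}\in(0,1)$. For $f$ bounded above and away from zero, $G(f)\in H^1_0(\mathcal O)$ is defined by

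$$\int f\,\nabla G(f)\cdot\nabla\phi=-\int s\phi,\qquad \phi\in H^1_0(\mathcal O).\tag{3}$$

Integrals and norms are over $\mathcal O$ unless otherwise indicated. Set $\mathcal F:=\{f\in L^\infty(\mathcal O):f\ge m\}$. The solutions $G(f)$ are continuous in $\mathcal O$, and

$$\sup_{f\in\mathcal F}\big(\|G(f)\|_{H^1}+\|G(f)\|_\infty\big)<\infty,\tag{4}$$

see [16] and Chapter 8 of [18]. Subtracting two instances of (3) gives, uniformly over $f,g\in\mathcal F$,

$$\|G(f)-G(g)\|_{H^1}\lesssim\|(f-g)\nabla G(g)\|_{L^2}\lesssim\|f-g\|_\infty.\tag{5}$$

Let $\Phi:\mathbb R\to(m,\infty)$ be a *regular link function*: a smooth bijection with $\Phi(0)=1$, $\Phi'>0$ and bounded derivatives of all positive orders. Let $(e_j,\lambda_j)_{j\ge1}$ be the orthonormal Dirichlet eigenpairs of $-\Delta$, so that $\lambda_j\simeq j^{2/d}$. Fix an integer $\alpha>1+d/2$, and let $\mathbb H^\alpha$ be the space with norm $\|v\|^2_{\mathbb H^\alpha}=\sum_j\lambda_j^\alpha\langle v,e_j\rangle^2$. It contains $C_c^\infty(\mathcal O)$, and its elements satisfy $\|v\|_\infty\lesssim\|v\|_{H^\alpha}\simeq\|v\|_{\mathbb H^\alpha}$. Put

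$$N:=n^{1/(2\alpha+2+d)},\qquad J_n\simeq N^d.$$

The prior $\Pi_n$ is the law of

$$f=\Phi\circ F,\qquad F=\chi V,\qquad V=N^{-d/2}\sum_{j\le J_n}\lambda_j^{-\alpha/2}Z_je_j,\tag{6}$$

with independent standard normal $Z_j$. This is the prior of [1], where $\chi\in C^\infty_c(\mathcal O)$ is a cut-off in the theory and is omitted in the implementation. We take $\chi\equiv1$ unless stated otherwise. Note that $N$ is the order of the highest frequency in the series.

The posterior has density proportional to $\exp\{-\sum_i[Y_i-G(f)(X_i)]^2/(2\sigma^2)\}$ with respect to $\Pi_n$. A property holds *with high posterior probability* if its posterior probability tends to one, in probability under (2). The posterior is *consistent in prediction risk* if, for each $\epsilon>0$, we have $\|G(f)-G(f_0)\|_{L^2}\le\epsilon$ with high posterior probability.

### 2.2. Posterior Consistency

The ground truth is any strictly positive $f_0\in C^\infty(\overline{\mathcal O})$. The function $u_0:=G(f_0)$ is smooth up to the boundary and negative in $\mathcal O$, and by Hopf's lemma its outward normal derivative is positive.

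For a regular value $t\in(\min u_0,0)$, the level set $\Sigma_t:=\{u_0=t\}$ is a compact hypersurface. We call its connected components *contours*. If $d\ge2$, each contour encloses a subdomain of $\mathcal O$ by the Jordan–Brouwer theorem, and $u_0<t$ there by the maximum principle. For $\Gamma$ a contour or a regular level set, define the *effective diffusivity*

$$\kappa(\Gamma):=\frac{\int_\Gamma f_0|\nabla u_0|}{\int_\Gamma|\nabla u_0|},\tag{7}$$

with integrals taken against surface measure. Consider the conditions

- **(C)** $\kappa(\Gamma)\ge m$ for every contour $\Gamma$;
- **(L)** $\kappa(\Sigma_t)\ge m$ for every regular value $t\in(\min u_0,0)$.

Clearly $f_0\ge m$ implies (C), which implies (L). If $d=1$, contours are points and (C) is equivalent to $f_0\ge m$.

**Theorem 1.** *The following are equivalent:*

1. *The posterior is consistent in prediction risk.*
2. *$u_0$ belongs to the closure $\mathcal R$ of $G(\mathcal F)$ in $L^2(\mathcal O)$.*
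3. *Either $d\le2$ and* (C) *holds, or $d\ge3$ and* (L) *holds.*

*Moreover, in any dimension, if* (C) *fails then $\inf_{f\in\mathcal F}\|G(f)-u_0\|_\infty>0$.*

The proof is in Appendix A. A thin, highly conducting sheet placed along a contour redistributes the flux while barely changing the potential, so that only the average (7) is constrained. When $d\ge3$, segments have zero capacity, and different contours at the same level can also be joined by wires.

Theorem 1 also describes when the bound cannot be tested. If $u_0\in\mathcal R$, then for each $n$ the law of the data is, by Pinsker's inequality, a total variation limit of laws with $f\in\mathcal F$. Hence no test of the hypothesis $f\in\mathcal F$ has power at $f_0$ above its level.

The next result, proved in Appendix B, concerns the diffusivity itself.

**Theorem 2.** *Assume that $\min f_0<m$. There exists $\eta>0$ such that, for all $f\in\mathcal F$ and $g\in H^1(\mathcal O)$,*

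$$\|f-g\|_{L^2}+\|g\|_{H^1}\|G(f)-u_0\|_{L^2}\ge2\eta,\tag{8}$$

$$\|(f_0-f)_+\|_{L^2}+\|G(f)-u_0\|_{L^2}\ge2\eta.\tag{9}$$

*Consequently, if the posterior is consistent in prediction risk, then for every fixed $g\in L^2(\mathcal O)$, with high posterior probability,*

$$\|f-g\|_{L^2}\ge\eta\qquad\text{and}\qquad\|(f_0-f)_+\|_{L^2}\ge\eta.$$

The first conclusion says that there is no pseudo-true diffusivity. For the second, note that $(f_0-f)_+$ vanishes on $\{f_0\le m\}$. A bound that is too high in one region thus makes the posterior draws too low in another, where the constraint is correct.

### 2.3. Convergence Rates

**Theorem 3.** *Let $d\ge2$, let $f_0=1$ near $\partial\mathcal O$, and assume that $\min f_0<m$. Suppose that all values taken by $u_0$ on $P:=\{f_0\le m\}$ are regular, and that $\kappa(\Gamma)>m$ for every contour. Then there exists $L>0$ such that, with high posterior probability,*

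$$\frac1L\max\Big\{N^{-\alpha},\ \frac{N^{-1}}{\Phi(n)^3}\Big\}\le\|G(f)-u_0\|_{L^2}\le LN^{-1}.\tag{10}$$

*The same holds for the prior (6) with any cut-off $\chi\in C_c^\infty(\mathcal O)$ equal to one near $\operatorname{supp}(f_0-1)\cup u_0^{-1}(u_0(P))$.*

The proof is in Appendix C. The upper bound is the algebraic rate $n^{-1/(2\alpha+2+d)}$, attained although $f_0$ lies at positive distance from the support of the prior. The lower bound shows that, for every link, contraction is polynomially slower than the well-specified rate $N^{-\alpha-1}$ of [1].

For the regular link $\Phi(t)=m+c\log(1+\log(1+e^t))$, with $c$ chosen so that $\Phi(0)=1$, the two sides of (10) agree up to a factor of order $(\log n)^3$. The exponent therefore cannot be improved over the class of regular links. For this link, a smoother prior gives a slower rate, even though $f_0$ and $u_0$ are infinitely differentiable.

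By (8) and (10), posterior draws stay at distance at least $\eta$ from all functions of $H^1$-norm at most $\eta N/L$. They thus carry oscillations of non-vanishing size at frequencies of order $N$ or higher.

## 3. Results

We verify the conditions for two families of ground truths, using the following consequences of the divergence theorem:

$$\int_{\Sigma_t}f_0|\nabla u_0|=\int_{\{u_0<t\}}s,\qquad \int_{\Sigma_t}(f_0-m)|\nabla u_0|=\int_{\{u_0<t\}}(s-m\Delta u_0).\tag{11}$$

### 3.1. Results with a Low-Diffusivity Inclusion

The first example is a smooth version of the neutral coated inclusion of Hashin and Shtrikman [19].

**Example 4 (Inclusions of arbitrary depth).** Let $d\ge2$, let $\mathcal O$ be the unit ball and let $s=2d$. Fix $0<\mu<m$ and $x_1\in\mathcal O\setminus\{0\}$. Take a smooth $k:[0,\infty)\to(0,\infty)$ equal to $\mu$ near zero and to one on $[1,\infty)$, and let $g(r)$ be the positive root of

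$$(d-1)g^2-\big(rk'+(d-2)k\big)g-k^2=0.$$

Then $g$ is smooth, and $g=k$ wherever $k'=0$. Define $h$ and $p$ by $rh'/h=k/g$, $gp'=2r$ and $h(1)=p(1)=1$.

The quadratic equation says that $(r^{d-1}gh')'=(d-1)r^{d-3}gh$. Hence $U(y):=h(|y|)\,x_1\cdot y/|y|$ solves $\nabla\cdot(g(|y|)\nabla U)=0$. It is linear near the origin and equals $x_1\cdot y$ for $|y|\ge1$. Also, $x_1\cdot\nabla U\ge|x_1|^2\min(h',h/r)$ is bounded away from zero.

For small $\rho>0$ and $y=(x-x_1)/\rho$, take $f_0(x):=g(|y|)$. Then

$$u_0(x)=|x_1|^2-1+2\rho\,U(y)+\rho^2p(|y|),$$

which equals $|x|^2-1$ outside $B(x_1,\rho)$. For small $\rho$, the origin is the only critical point. Every contour then encloses the origin, so regular level sets are connected.

If $\Sigma_t$ misses $B(x_1,\rho)$, then $\kappa(\Sigma_t)=1$. Otherwise $\{u_0<t\}\supset B(0,|x_1|/2)$. Since $\Delta u_0=s$ outside the inclusion and $\Delta u_0=O(1/\rho)$ inside, (11) gives

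$$\int_{\Sigma_t}(f_0-m)|\nabla u_0|\ge2d(1-m)\,|B(0,|x_1|/2)|-O(\rho^{d-1})>0.$$

Theorem 3 therefore applies for small $\rho$, however small $f_0(x_1)=\mu$ is.

### 3.2. Results with a Bimodal Source

**Example 5 (Dependence on the dimension).** Let $d\ge2$, and suppose that $v:=G(1)$ has a regular value $t$ for which $\{v<t\}$ is disconnected. This holds if $s$ is a positive constant plus two sufficiently concentrated bumps of unit mass. Indeed, as the bumps concentrate, $v$ tends to $-\infty$ at their centres and stays bounded on a hyperplane between them.

Let $D,D'$ be distinct components of $\{v<t\}$ with $\int_Ds\le\int_{D'}s$, and fix $1/m<A<(2-m)/m$. For small $\delta>0$, choose a smooth $\psi$ with $\psi(t)=t$, $\psi'\ge1$, $\max\psi'=A$, and $\psi'=1$ outside $(t-2\delta,t-\delta)$. Set $f_0:=1/\psi'(v)$ on $D$ and $f_0:=1$ elsewhere. Then $u_0=\psi(v)$ on $D$ and $u_0=v$ elsewhere.

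The function $f_0$ is constant on contours and has minimum $1/A<m$, so (C) fails. On the other hand, a regular level set $\Sigma_\tau$ meeting $\{f_0\ne1\}$ has $\tau=t-O(\delta)$. Applying the first identity in (11) separately in $D$ and $D'$ gives, as $\delta\to0$,

$$\int_{\Sigma_\tau}(f_0-m)|\nabla u_0|\ge(1-m)\int_{D'}s-(mA-1)\int_Ds-o(1)>0.$$

Thus (L) holds for small $\delta$. The posterior is inconsistent in prediction risk if $d=2$. If $d\ge3$, it recovers $u_0$ in $L^2$ but not uniformly.

## 4. Discussion

We have determined when a misspecified lower bound on the diffusivity is compatible with consistent prediction. For $d\ge2$, a good fit does not validate the bound, and the resulting error in $f$ is not confined to the region where the bound fails. What the violation does produce is roughness. In the setting of Theorem 3, the $H^1$-norm of posterior draws grows at least like $N$, whereas it stays bounded in the well-specified analysis of [1,4]. Persistent fine-scale oscillations are thus a reason to repeat the analysis with a smaller $f_{\min}$.

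Several questions remain open. For links of linear growth, the two bounds in (10) do not match. We have no rate in the regime of Example 5, where the proof uses very thin wires. Finally, our results concern posterior draws, and it would be interesting to know whether the oscillations average out in the posterior mean.

## Appendix A. Proof of Theorem 1

Let $P_n$ be the orthogonal projection onto $\operatorname{span}\{e_j:j\le J_n\}$. The following lemma allows for a cut-off.

**Lemma 6.** *Let $1/N\le\epsilon_n\to0$. Suppose that there are $F_n$ in the range of $P_n$ with*

$$\|G(\Phi\circ(\chi F_n))-u_0\|_{L^2}\lesssim\epsilon_n,\qquad\|F_n\|_{\mathbb H^\alpha}\lesssim N^\alpha.$$

*Then, for some $L$, we have $\|G(f)-u_0\|_{L^2}\le L\epsilon_n$ with high posterior probability. If $\epsilon_n=1/N$, then also $\|F\|_{H^\alpha}\le LN^\alpha$ with high posterior probability.*

*Proof.* We use Theorem 2.1 of [20] and its proof, in the following form. Suppose that $n\epsilon_n^2\to\infty$, that the model has Hellinger entropy $O(n\epsilon_n^2)$ at radius $\epsilon_n$, and that the prior gives mass at least $e^{-Cn\epsilon_n^2}$ to the set where the Kullback–Leibler divergence from the truth and the second moment of the log-likelihood ratio are $O(\epsilon_n^2)$. Then the posterior contracts in Hellinger distance at a multiple of $\epsilon_n$. Further, for large $C'$, sets of prior mass at most $e^{-C'n\epsilon_n^2}$ have vanishing posterior mass.

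By (4), all regression functions involved are uniformly bounded. The Hellinger distance is then equivalent to their $L^2$-distance, and the two moments above are $O(\|G(f)-u_0\|^2_{L^2})$; see [4]. Also by (4), $G(\mathcal F)$ lies in a ball of $H^1$. Its entropy at radius $\epsilon_n$ is therefore $O(\epsilon_n^{-d})=O(N^d)$, while $n\epsilon_n^2\ge N^{2\alpha+d}$.

For the prior mass, (5) shows that $\|V-F_n\|_\infty\le\epsilon_n$ implies $\|G(f)-u_0\|_{L^2}\lesssim\epsilon_n$. Since $\|V\|_\infty\lesssim\|V\|_{\mathbb H^\alpha}\lesssim\max_{j\le J_n}|Z_j|$, the Gaussian shift inequality (Corollary 2.6.18 in [21]) gives

$$\Pr(\|V-F_n\|_\infty\le\epsilon_n)\ge e^{-N^d\|F_n\|^2_{\mathbb H^\alpha}/2}\,(c/N)^{J_n}\ge e^{-CN^{2\alpha+d}}.$$

This proves the first claim. The second follows from $\|F\|^2_{H^\alpha}\lesssim N^{-d}\sum_{j\le J_n}Z_j^2$ and the bound $\Pr(\sum_{j\le J_n}Z_j^2>x)\le2^{J_n/2}e^{-x/4}$, with $x$ a large multiple of $N^{2\alpha+d}$. ∎

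**Step I: equivalence of statements 1 and 2.** Since the prior is supported in $\mathcal F$, statement 1 implies statement 2.

Conversely, for $f\in\mathcal F$ and $\epsilon>0$, the function $\Phi^{-1}(f+\epsilon)$ is the a.e. limit of a uniformly bounded sequence in $C_c^\infty(\mathcal O)$. By (5) and dominated convergence, $\{G(\Phi\circ H):H\in C_c^\infty(\mathcal O)\}$ is dense in $\mathcal R$. If $u_0\in\mathcal R$, choose $H_k\in C_c^\infty(\mathcal O)$ with $G(\Phi\circ H_k)\to u_0$. For fixed $k$, we have $P_nH_k\to H_k$ in $\mathbb H^\alpha$, hence uniformly. Lemma 6 then applies to $F_n=P_nH_{k_n}$, for some $\epsilon_n\to0$, provided that $k_n\to\infty$ slowly enough.

**Step II: necessity of the conditions.** Let $f_k\in\mathcal F$, $k\ge1$, satisfy $u_k:=G(f_k)\to u_0$ in $L^2$. By (4), the convergence also holds weakly in $H^1_0$.

First let $d=1$, and let $S$ be a primitive of $s$. Since $\int u_k'=0$, we have $f_ku_k'=S-S(x_k)$ for some $x_k\in\overline{\mathcal O}$. Along a subsequence $x_k\to x_*$, and in the limit $m|u_0'|\le|S-S(x_*)|$. Thus $u_0'(x_*)=0$, so that $f_0u_0'=S-S(x_*)$. As $S$ is strictly increasing, $f_0\ge m$.

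Now let $d\ge2$. Let $[t_1,t_2]\subset(\min u_0,0)$ consist of regular values, take $\rho\in C_c^\infty(t_1,t_2)$, and put $R(t):=\int_0^t\rho$ and $\psi(t):=\int_0^t\rho^2$. With $\phi_k:=\psi(u_k)$ and $B:=\mathcal O$, Equation (3) gives

$$m\int_B|\nabla R(u_k)|^2\le\int f_k\nabla u_k\cdot\nabla\phi_k=-\int s\phi_k\longrightarrow-\int s\phi_0=\int_Bf_0\,\rho(u_0)^2|\nabla u_0|^2.$$

Since $R(u_k)\to R(u_0)$ weakly in $H^1$, lower semicontinuity and the coarea formula yield

$$\int\rho(\tau)^2\int_{\Sigma_\tau\cap B}(f_0-m)|\nabla u_0|\,d\tau\ge0.\tag{12}$$

The inner integral is continuous in $\tau$ and $\rho$ is arbitrary, so (L) holds.

Next, let $\Gamma$ be a contour at level $t$, and let $\Gamma_\tau$ be the nearby contours obtained from the flow of $\nabla u_0/|\nabla u_0|^2$. Suppose that, along a subsequence, $u_k\to u_0$ uniformly on $\Gamma_{t_1}\cup\Gamma_{t_2}$ for some $t_1<t<t_2$ close to $t$. Let $B$ now be the band between these two contours. Redefine $\phi_k$ to be $\psi(t_1)$ inside $\Gamma_{t_1}$, $\psi(u_k)$ on $B$, and zero outside $\Gamma_{t_2}$. As $\psi$ is constant near $t_1$ and vanishes near $t_2$, the traces match for large $k$, so $\phi_k\in H^1_0$. The same computation gives (12) for this $B$, whence $\kappa(\Gamma)\ge m$.

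The supposition holds if $u_k\to u_0$ uniformly, which proves the last claim of the theorem. It always holds if $d=2$. Indeed, the contours are then closed curves, and the one-dimensional Sobolev inequality on each of them gives, for small $\delta$,

$$\int_{t-\delta}^{t+\delta}\sup_{\Gamma_\tau}|u_k-u_0|^2\,d\tau\lesssim\|u_k-u_0\|_{L^2}\|u_k-u_0\|_{H^1}\to0.$$

Along a subsequence, the integrand tends to zero for almost every $\tau$. Hence statement 2 implies statement 3.

**Step III: a constrained equation for $u_0$.** Assume statement 3. If $d=1$ then $f_0\in\mathcal F$, so let $d\ge2$. By a *leaf* we mean a contour if $d=2$, and a regular level set if $d\ge3$.

The critical set of $u_0$ is null, since the Hessian vanishes a.e. on it while $f_0\Delta u_0=s>0$ there. By Sard's theorem and the coarea formula, almost every point thus lies on a leaf. The flow of $\nabla u_0/|\nabla u_0|^2$ represents the union of the leaves as a countable disjoint union of open bands $\Gamma\times(t_1,t_2)$, with leaves $\Gamma\times\{t\}$ on which $u_0=t$. Let $a(x)$ be the value of $\kappa$ on the leaf through $x$. By assumption, $a\in\mathcal F$.

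For a closed subspace $\mathcal V\subset H^1_0$, let $u_{\mathcal V}\in\mathcal V$ be the unique solution of

$$\int a\nabla u_{\mathcal V}\cdot\nabla\phi=-\int s\phi,\qquad\phi\in\mathcal V.\tag{13}$$

Let $\mathcal V_*$ be the closed subspace of functions that, on each band, agree a.e. with a function of $u_0$. If $\phi\in\mathcal V_*$ equals $\psi(u_0)$ on a band $B$, then $\psi\in H^1_{\rm loc}(t_1,t_2)$, and by (7),

$$\int_B(a-f_0)\nabla u_0\cdot\nabla\phi=\int_{t_1}^{t_2}\psi'(t)\int_{\Sigma_t\cap B}(a-f_0)|\nabla u_0|\,dt=0.$$

Summing over the bands shows that $u_0=u_{\mathcal V_*}$.

We need two facts about (13). First, for open $Z\subset\mathcal O$ let $\mathcal V(Z):=\{\phi\in H^1_0:\nabla\phi=0\text{ a.e. on }Z\}$. Then

$$u_{\mathcal V(Z)}\in\mathcal R.\tag{14}$$

Indeed, $v_M:=G(a+M1_Z)$ is bounded in $H^1_0$ and satisfies $\int_Z|\nabla v_M|^2\lesssim1/M$. Any weak limit as $M\to\infty$ lies in $\mathcal V(Z)$ and solves (13), and the convergence is strong in $L^2$.

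The second fact is a form of Mosco's approximation principle [22]. We have $u_{\mathcal V_k}\to u_{\mathcal V}$ in $H^1$ provided that

- (a) every weak cluster point of a bounded sequence $\phi_k\in\mathcal V_k$ lies in $\mathcal V$;
- (b) there are $v_k\in\mathcal V_k$ with $v_k\to u_{\mathcal V}$ in $H^1$.

To see this, note that $\phi_k:=u_{\mathcal V_k}-v_k$ is bounded and satisfies

$$m\|\nabla\phi_k\|^2_{L^2}\le-\int s\phi_k-\int a\nabla v_k\cdot\nabla\phi_k.$$

By (a), (b) and (13), the right-hand side tends to zero along every weakly convergent subsequence.

**Step IV: conducting sheets.** For each $k$, choose finitely many open intervals $I_j$ whose closures are disjoint and consist of regular values in $(\min u_0,0)$. By Sard's theorem, we can arrange that their union $E_k$ has length at most $1/k$ and is $1/k$-dense in $[\min u_0,0]$.

If $d=2$, let $\mathcal V_k:=\mathcal V(u_0^{-1}(E_k))$. If $d\ge3$, let $\mathcal V_k$ consist of the functions in $H^1_0$ that are constant on each set $u_0^{-1}(I_j)$. We verify (a) and (b) with $\mathcal V=\mathcal V_*$.

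For (a), work on a compact sub-band $\Gamma\times[t_1,t_2]$. Let $Q\phi(y,t)$ be $\phi(y,t)$ minus the mean of $\phi(\cdot,t)$ over $\Gamma$. If $\phi\in\mathcal V_k$, then $Q\phi(\cdot,t)=0$ for $t\in E_k$. For large $k$, the Poincaré inequality in the variable $t$ gives $\|Q\phi\|_{L^2}\lesssim\|\phi\|_{H^1}/k$ on the sub-band. Weak cluster points thus satisfy $Q\phi=0$ on every such sub-band, and so lie in $\mathcal V_*$.

For (b), take $v_k:=\psi_k(u_0)$, where $\psi_k(0)=0$ and $\psi_k'=1-1_{E_k}$. Then $v_k\in\mathcal V_k$, and by (11),

$$\|\nabla(v_k-u_0)\|_{L^2}^2=\int_{E_k}\int_{\Sigma_t}|\nabla u_0|\,dt\lesssim1/k.$$

Hence $u_{\mathcal V_k}\to u_0$. By (14), this completes the proof when $d=2$.

**Step V: conducting wires.** Let $d\ge3$ and fix $k$. It remains to show that $u_{\mathcal V_k}\in\mathcal R$.

Each set $u_0^{-1}(I_j)$ has finitely many components. Join every pair of distinct components of the same set by a closed segment $S_l$, and let $j(l)$ be the index of that set. The segments lie in $\mathcal O$ by convexity. Since $d\ge3$, they are pairwise disjoint for a generic choice of endpoints.

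Fix open balls $B_l,B_l'$ around the endpoints of $S_l$, contained in the respective components and at positive distance from the other segments. With $T_l^r$ the open $r$-neighbourhood of $S_l$, set

$$Z_r:=\Big(u_0^{-1}(E_k)\setminus\bigcup_l\overline{T^r_l}\Big)\cup\bigcup_l\big(T_l^{r^2}\cup B_l\cup B_l'\big).$$

We verify (a) and (b) for the spaces $\mathcal V(Z_r)$ as $r\to0$, with limit $\mathcal V_k$.

A weak cluster point has zero gradient a.e. on $u_0^{-1}(E_k)$, so it is constant on each component. It takes the same value on $B_l$ and $B_l'$, because $T_l^{r^2}\cup B_l\cup B_l'$ is connected for every $r$. This proves (a).

For (b), consider

$$\theta_l:=\min\Big\{1,\ \frac{\log_+\big(r/\operatorname{dist}(\cdot,S_l)\big)}{\log(1/r)}\Big\},$$

which equals one on $T_l^{r^2}$ and vanishes outside $T_l^r$. Since $|T_l^\rho|\lesssim\rho^2$ for $\rho\le1$, we have $\|\nabla\theta_l\|_{L^2}^2\lesssim1/\log(1/r)$. Let $\phi\in\mathcal V_k$ be bounded, with value $c_j$ on $u_0^{-1}(I_j)$. Then

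$$\phi+\sum_l\theta_l\,(c_{j(l)}-\phi)$$

belongs to $\mathcal V(Z_r)$ for small $r$, and converges to $\phi$ in $H^1$. Bounded functions are dense in $\mathcal V_k$ by truncation, so (b) holds.

By (14), $u_{\mathcal V_k}\in\mathcal R$, and therefore $u_0\in\mathcal R$. ∎

## Appendix B. Proof of Theorem 2

**Step I: a monotone test function.** As in Richter [23], we integrate along the gradient lines of $u_0$. Let $\Theta_\tau$, $\tau\ge0$, be the flow of $-\nabla u_0$. This field points strictly inwards on $\partial\mathcal O$, so the compact sets $D_\tau:=\Theta_\tau(\overline{\mathcal O})$ decrease. Moreover, $(y,\tau)\mapsto\Theta_\tau(y)$ is a diffeomorphism from $\partial\mathcal O\times[0,T)$ onto $\overline{\mathcal O}\setminus D_T$. By the transport theorem,

$$\frac{d}{d\tau}\int_{D_\tau}f_0=-\int_{D_\tau}s\le-c\int_{D_\tau}f_0,$$

and hence $|D_\tau|\to0$.

We can therefore pick $T_0$ and a non-zero function $0\le\zeta\in C_c^\infty(\mathcal O)$ supported in $\{f_0<m\}\setminus D_{T_0}$. We scale it so that $Z(y):=\int_0^\infty\zeta(y,\tau)\,d\tau\le1$, in the above coordinates. For a probability density $\beta\in C_c^\infty(0,1)$ and $T\ge T_0$, put

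$$\zeta_T(y,\tau):=\zeta(y,\tau)+(1-Z(y))\,\beta(\tau-T),\qquad\phi(y,\tau):=-\int_0^\tau\zeta_T(y,\tau')\,d\tau',$$

with $\zeta_T:=0$ and $\phi:=-1$ on $D_{T+1}$. Then $\phi\in C^\infty(\overline{\mathcal O})$ vanishes on $\partial\mathcal O$ and satisfies $\nabla u_0\cdot\nabla\phi=\zeta_T\ge0$. Fix $T$ so large that

$$c_0:=\int(m-f_0)\zeta_T\ge\int(m-f_0)\zeta-\|f_0\|_\infty\|\beta\|_\infty|D_T|>0.$$

For $f\in\mathcal F$, $g\in H^1$ and $z:=G(f)-u_0$, Equation (3) and an integration by parts give

$$c_0\le\int(f-f_0)\nabla u_0\cdot\nabla\phi=-\int f\nabla z\cdot\nabla\phi=-\int(f-g)\nabla z\cdot\nabla\phi+\int z\,\nabla\cdot(g\nabla\phi).$$

Since $\|z\|_{H^1}\lesssim1$ by (4), this proves (8).

**Step II: remaining claims.** The energy

$$E(f):=-\int sG(f)=\max_{v\in H^1_0}\Big\{-2\int sv-\int f|\nabla v|^2\Big\}$$

is non-increasing in $f$. Let $f_1:=\max(f_0,m)$. Using $G(f_1)$ as a trial function for $E(f_0)$ gives

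$$E(f_0)-E(f_1)\ge\int(f_1-f_0)|\nabla G(f_1)|^2>0,$$

because $s>0$ prevents $\nabla G(f_1)$ from vanishing on the open set $\{f_0<m\}$. As $f_1$ is Lipschitz, $\nabla G(f_1)$ is bounded (Theorem 8.34 in [18]).

For $f\in\mathcal F$, let $f_2:=\min(f,f_1)\in\mathcal F$, so that $f_1-f_2=(f_0-f)_+$. By (3) and (4),

$$E(f)\le E(f_2)=E(f_1)+\int(f_1-f_2)\nabla G(f_1)\cdot\nabla G(f_2)\le E(f_1)+C\|(f_0-f)_+\|_{L^2}.$$

Together with $|E(f)-E(f_0)|\lesssim\|G(f)-u_0\|_{L^2}$, this proves (9), after decreasing $\eta$ if necessary. The posterior statements follow from (8) and (9), upon approximating $g\in L^2$ within $\eta/2$ by an element of $H^1$. ∎

## Appendix C. Proof of Theorem 3

We first construct a flux with divergence $s$ that is compatible with the lower bound. We then realise it by a laminate with a single global phase, which the truncated eigenbasis can resolve.

**Step I: rerouting the flux.** Choose a finite union $I\supset u_0(P)$ of open intervals whose closure consists of regular values in $(\min u_0,0)$, and let $B:=u_0^{-1}(I)$. If a cut-off is present, take $I$ so small that $\chi=1$ on $B$. On $B$, regard $\kappa$ as a smooth function that is constant on contours.

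Take $\zeta\in C_c^\infty(I)$ with $0\le\zeta\le1$ and $\zeta=1$ on $u_0(P)$. Set

$$B_0:=u_0^{-1}(\operatorname{supp}\zeta),\qquad a:=f_0+\zeta(u_0)(\kappa-f_0).$$

Then $a>m$ on $\overline{\mathcal O}$, and $\int_\Gamma(f_0-a)|\nabla u_0|=0$ for every contour $\Gamma\subset B$. Hence $\omega:=\nabla\cdot((f_0-a)\nabla u_0)$ integrates to zero over the band between any two nearby contours. By the coarea formula, $\int_\Gamma\omega/|\nabla u_0|=0$.

Since contours are compact and connected, the problem

$$\operatorname{div}_\Gamma\big(|\nabla u_0|^{-1}\nabla_\Gamma w\big)=\omega/|\nabla u_0|,\qquad\int_\Gamma w=0,$$

has a unique solution on each $\Gamma\subset B$, where $\nabla_\Gamma$ is the tangential gradient. These uniquely solvable elliptic problems depend smoothly on the level. Their solutions therefore form a smooth function $w$, supported in $B_0$. By the coarea formula, $\int\nabla_\Gamma w\cdot\nabla\phi=-\int\omega\phi$ for all test functions $\phi$. It follows that

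$$q:=a\nabla u_0+\nabla_\Gamma w\qquad\text{satisfies}\qquad\nabla\cdot q=s\ \text{ on }\mathcal O.$$

**Step II: the phase.** On $B$, write $q=\tilde a\nabla u_0+\nabla w$, where $\tilde a:=a-\nabla w\cdot\nabla u_0/|\nabla u_0|^2$. For a large constant $M$, define

$$\psi:=u_0-\frac wM,\qquad b:=\tilde a+M,\qquad h:=\frac{q\cdot\nabla\psi}{\nabla u_0\cdot\nabla\psi}.$$

As $M\to\infty$, we have $h\to a$ uniformly on $\overline B$. We can thus fix $M$ so that $\nabla u_0\cdot\nabla\psi>0$ and $m<h<b$ on $\overline B$.

Decompose $\nabla u_0=\beta\nabla\psi+T$, with $T\cdot\nabla\psi=0$. Since $q=b\nabla u_0-M\nabla\psi$, comparing components along and orthogonal to $\nabla\psi$ gives

$$q=h\beta\nabla\psi+bT\qquad\text{on }B.\tag{15}$$

On $B\setminus B_0$ we have $T=0$ and $h=f_0$, and we extend $T$ and $h$ to $\overline{\mathcal O}$ by these values. Equation (15) is the flux of a laminate with normal direction $\nabla\psi$, harmonic mean $h$ and arithmetic mean $b$.

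**Step III: matching the two means.** Let $[\,\cdot\,]$ denote the mean over $\theta\in(-\pi,\pi)$. For $\xi>m$ and $y\in\mathbb R$, there is a unique $A=A(\xi,y)$ such that

$$\big[1/\Phi(A+y\cos\theta)\big]=1/\xi.$$

It is smooth by the implicit function theorem, and $A(\xi,0)=\Phi^{-1}(\xi)$. Let $\mu(\xi,y):=[\Phi(A+y\cos\theta)]$, so that $\mu(\xi,0)=\xi$.

Differentiating the constraint gives $[\Phi'\Phi^{-2}(A_y+\cos\theta)]=0$, where $A_y:=\partial_yA$ and $\Phi,\Phi'$ are evaluated at $A+y\cos\theta$. With $\Phi_*:=\Phi(A-yA_y)$, it follows that

$$\partial_y\mu=\big[\Phi'\,(1-\Phi_*^2/\Phi^2)\,(A_y+\cos\theta)\big]>0,\qquad y>0,$$

because the last two factors have the same sign.

Next, fix $\xi'\in(m,\xi)$. The set $\{\theta:\Phi(A+y\cos\theta)\ge\xi'\}$ is an arc centred at zero. By Markov's inequality applied to $1/\Phi$, its half-length is at least $\theta_0:=\pi(1-\xi'/\xi)$. Thus $A+y\cos\theta\to\infty$ uniformly over $|\theta|\le\theta_0/2$ as $y\to\infty$, and so $\mu(\xi,y)\to\infty$.

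Consequently, there is a smooth positive function $y$ on $B$ with $\mu(h,y)=b$. Take $\tilde\zeta\in C_c^\infty(B)$ equal to one on $B_0$, and set

$$A_2:=\tilde\zeta y,\qquad A_1:=A(h,A_2),\qquad\hat f(x,\theta):=\Phi\big(A_1(x)+A_2(x)\cos\theta\big).$$

Both $A_1$ and $A_2$ are smooth, with compact support in $B\cup\operatorname{supp}(f_0-1)$. We have $[1/\hat f]=1/h$ everywhere, $[\hat f]=b$ on $B_0$, and $\hat f=h=f_0$ outside $\operatorname{supp}\tilde\zeta$.

**Step IV: the homogenisation error.** For $K\ge1$, define

$$F^K:=A_1+A_2\cos(K\psi),\qquad f^K:=\Phi\circ F^K\in\mathcal F.$$

The corrector $\gamma(x,\theta):=\beta(x)\int_0^\theta\big(h(x)/\hat f(x,\theta')-1\big)d\theta'$ is smooth, periodic in $\theta$, and compactly supported in $B$ as a function of $x$. Let $v:=u_0+K^{-1}\gamma(\cdot,K\psi)\in H^1_0$. On $B$,

$$\nabla v=T+\frac{h\beta}{f^K}\nabla\psi+O(1/K).$$

By (15) we obtain, uniformly on $\mathcal O$,

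$$f^K\nabla v=q+H(\cdot,K\psi)+O(1/K),\qquad H(x,\theta):=\big(\hat f(x,\theta)-b(x)\big)T(x).$$

The field $H$ is supported in $B_0$, has zero mean in $\theta$, and is orthogonal to $\nabla\psi$. By orthogonality, the divergence of $H(\cdot,K\psi)$ equals $(\nabla_x\cdot H)(\cdot,K\psi)$. By the zero mean, $Q(x,\theta):=\int_0^\theta\nabla_x\cdot H(x,\theta')\,d\theta'$ is periodic, and

$$(\nabla_x\cdot H)(\cdot,K\psi)=\nabla\cdot\Big(\frac{Q(\cdot,K\psi)\nabla\psi}{K|\nabla\psi|^2}\Big)+O(1/K).$$

Hence $\|\nabla\cdot(f^K\nabla v)-s\|_{H^{-1}}\lesssim1/K$. Since $f^K\ge m$, this gives $\|G(f^K)-v\|_{H^1}\lesssim1/K$, and therefore

$$\|G(f^K)-u_0\|_{L^2}\lesssim1/K.\tag{16}$$

**Step V: the upper bound.** Take $K=\delta N$, with $\delta>0$ so small that $2K^2\|\nabla\psi\|^2_\infty\le\lambda_j$ for all $j>J_n$. For such $j$ and $g\in C_c^\infty(\mathcal O)$, put $p:=g/(\lambda_j-K^2|\nabla\psi|^2)$. Expanding the identity $\langle(\Delta+\lambda_j)(pe^{iK\psi}),e_j\rangle=0$ gives

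$$\langle ge^{iK\psi},e_j\rangle=\langle g_1e^{iK\psi},e_j\rangle,\qquad g_1:=-\Delta p-iK(2\nabla\psi\cdot\nabla p+p\Delta\psi).$$

Here $\|g_1\|_{C^k}\le C_k\lambda_j^{-1/2}\|g\|_{C^{k+2}}$, with $C_k$ independent of $j$ and $n$. We iterate this identity starting from $g=A_2$. Since $A_1\in C_c^\infty(\mathcal O)$ also has rapidly decaying coefficients, we find that $|\langle F^K,e_j\rangle|\le C_k'\lambda_j^{-k}$ for every $k$ and all $j>J_n$.

Thus $F_n:=P_nF^K$ satisfies

$$\|F_n-F^K\|_\infty\lesssim\|F_n-F^K\|_{\mathbb H^\alpha}\lesssim1/N,\qquad\|F_n\|_{\mathbb H^\alpha}\lesssim\|F^K\|_{H^\alpha}\lesssim N^\alpha.$$

As $\chi F^K=F^K$, the estimates (5) and (16) show that Lemma 6 applies with $\epsilon_n=1/N$. This proves the upper bound in (10), and shows that $\|F\|_{H^\alpha}\lesssim N^\alpha$ with high posterior probability.

**Step VI: the lower bounds.** Let $f=\Phi\circ F$ with $\|F\|_{H^\alpha}\lesssim N^\alpha$. Then $\|f\|_{H^1}\lesssim N^\alpha$, and (8) with $g=f$ gives $\|G(f)-u_0\|_{L^2}\gtrsim N^{-\alpha}$.

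For the other bound, extend $F$ to $\mathbb R^d$, with support in a fixed cube and comparable $H^\alpha$-norm, and extend $f=\Phi\circ F$ accordingly. For large $n$ we have $\|F\|_\infty\le n$, so that $0<f\le\Lambda:=\Phi(n)$.

On almost every line parallel to a coordinate axis, divide the part inside the cube into $O(N)$ intervals $\mathcal I$ of length at most $1/N$. On each of them write $F=p+R$, with $p$ a Taylor polynomial of degree at most $\alpha-1$. Then

$$\int_{\mathcal I}|R'|\le N^{1-\alpha}\int_{\mathcal I}|F^{(\alpha)}|.$$

The interval splits into at most $\alpha$ pieces on which $p$ is monotone. On each piece, $|f'|\le\pm f'+2\|\Phi'\|_\infty|R'|$, where the sign is that of $p'$. Therefore

$$\int_{\mathcal I}|f'|\le\alpha\Lambda+2\|\Phi'\|_\infty N^{1-\alpha}\int_{\mathcal I}|F^{(\alpha)}|.$$

Summing over the intervals and integrating over the lines yields

$$\|\nabla f\|_{L^1(\mathbb R^d)}\lesssim N\Lambda+N^{1-\alpha}\|F\|_{H^\alpha}\lesssim N\Lambda.$$

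Let $g$ be a mollification of $f$ at scale $\ell\le1$. Then

$$\|f-g\|^2_{L^2}\le\Lambda\|f-g\|_{L^1}\lesssim\ell N\Lambda^2,\qquad\|g\|_{H^1}\lesssim\Lambda/\ell.$$

Choose $\ell=c/(N\Lambda^2)$, with $c$ so small that $\|f-g\|_{L^2}\le\eta$. By (8), $\|G(f)-u_0\|_{L^2}\gtrsim1/(N\Lambda^3)$. ∎
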